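# Fitting the Smile without Creating Arbitrage: A Kernel Estimator with a Bandwidth Proportional to the Fitted Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel smoothers of implied volatility reproduce flat smiles, but can turn arbitrage-free prices into prices that admit arbitrage. Linear smoothers of prices can avoid arbitrage, but distort flat smiles. We remove both defects with one estimator. It solves the normal equation of the least squares kernel estimator of Fengler and Wang (2003), with a Gaussian kernel in log-moneyness, reciprocal moneyness as weight, and a bandwidth equal to $h$ times the total volatility being fitted. For every $h>0$ and every arbitrage-free input surface, the output is free of butterfly and calendar arbitrage at all strikes. No constraint is imposed and no smoothness is assumed. Wherever the fitted smile is positive, it is real analytic and has a strictly positive state price density. In contrast, Nadaraya-Watson, local linear and least squares kernel smoothers create arbitrage on a suitable input at all small bandwidths, for every symmetric compactly supported probability kernel and all smooth positive weight and bandwidth functions fixed in advance. For noisy quotes, a preliminary repair gives an estimator that is arbitrage-free on every sample, and we bound its error on a regular strike grid.

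**Keywords:** implied volatility surface, smile, static arbitrage, Black-Scholes formula, least squares kernel smoothing

## 1 Introduction

A fitted implied volatility surface (IVS) is used to price other claims, so it must be free of arbitrage. A negative butterfly spread in the fit means a negative state price density, and no local volatility model can reproduce it. The fit should also respect the Black-Scholes (BS) benchmark. Most of the curvature of option prices is explained by the BS formula, and smoothing bias should come only from what the formula leaves unexplained. In particular, a flat smile should be returned unchanged.

Existing kernel methods meet one of these demands at a time. Smoothers of implied volatility, as in Aït-Sahalia and Lo (1998), reproduce flat smiles. So does the one-step estimator of Fengler and Wang (2003), which fits the BS formula locally to prices; see Gozalo and Linton (2000) for the general principle. Neither guarantees absence of arbitrage. Smoothing in price space can give such a guarantee, as in Aït-Sahalia and Duarte (2003), and so can the convolution and mixture models of Bondarenko (2003), Yuan (2009) and Buehler et al. (2026). Convolution adds variance, however. The mixing weights must therefore be recalibrated with the kernel in place, a point stressed in *Taming SANOS* (2026).

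The usual remedy is to impose the no-arbitrage conditions in an optimization problem, as in Benko et al. (2007), Fengler (2009) and Fengler and Hin (2015). Alternatives are to calibrate a local volatility scheme (Andreasen and Huge, 2011) or to use a parametric family (Gatheral and Jacquier, 2014). One can also replace any fit by its greatest convex minorant, but the density then vanishes wherever the correction is active.

We show that the one-step approach needs no constraint if its bandwidth is chosen correctly. Let $C(y)$ be the call price at log-moneyness $y$, let $c(y,s)$ be the BS price at total volatility $s=\sigma\sqrt\tau$, and let $v=\partial c/\partial s$ be the vega. We define the fitted total volatility at $k$ as the root $s$ of

$$\int \{C(y)-c(y,s)\}\,v(y,s)^{\gamma}\,e^{-(1+\gamma)y/2}\,\phi\Big(\frac{y-k}{h\,s}\Big)\,dy=0. \tag{1}$$

Here $\phi$ is the standard normal density, $h>0$ and $\gamma\ge0$. For $\gamma=1$ this is the normal equation of Fengler and Wang, with the bandwidth tied to the solution. For $\gamma=0$ it matches a local average of prices.

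Our main theorem says that (1) maps every arbitrage-free surface to an arbitrage-free surface. The statement is exact: it holds for every $h$, at all strikes and volatility levels, and for inputs as rough as a piecewise linear price curve. To our knowledge, no kernel estimator that reproduces flat smiles was known to have this property. The proof rests on a convexity property of the BS formula which we believe to be new.

Fengler and Wang considered weights that depend on volatility and decided against them. We show that, with the usual kernels, weights fixed in advance lead to arbitrage, for their estimator and for the standard two-step estimators alike. For $\gamma=0$ we also show that a bandwidth rule based on the fitted volatility must grow at least in proportion to it.

Data-dependent bandwidths and variance corrections are old ideas in density estimation (Abramson, 1982; Jones, 1991), where their purpose is to reduce bias. One step of our proof is an analogue of Fukasawa's (2012) monotonicity of the normalizing transformations.

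Section 2 defines the estimator and states the main results. Section 3 treats discrete quotes, the maturity direction and noisy prices. Section 4 concludes, and the appendix contains the proofs.

## 2 Arbitrage-Free Kernel Smoothing of the IVS

Prices are undiscounted and divided by the forward. Moneyness $\kappa$ is the strike divided by the forward, and $k=\log\kappa$. With $\bar\Phi=1-\Phi$, the BS call price and vega are

$$c(k,s)=\bar\Phi(d_-)-e^k\bar\Phi(d_+),\qquad v(k,s)=\phi(d_-),\qquad d_\pm=\frac ks\pm\frac s2 ,$$

and $c(k,0)=(1-e^k)^+$.

A smile $s:\mathbb R\to[0,\infty)$ is *arbitrage-free* if its price curve $C(k)=c(k,s(k))$ equals $E(S-e^k)^+$ for some $S>0$ with $ES=1$. Equivalently, $C$ is convex in $\kappa$, $C\to0$ as $\kappa\to\infty$, and $(C-1+\kappa)/\kappa\to0$ as $\kappa\to0$. A surface $(s_\tau)$, on any set of maturities, is arbitrage-free if each smile is, and $s_\tau(k)$ is nondecreasing in $\tau$.

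Where $s$ is positive and twice differentiable,

$$\kappa^2\frac{\partial^2C}{\partial\kappa^2}=\frac{\phi(d_-)}{s}\,g[s],\qquad g[s]=\Big(1-\frac{ks'}{s}\Big)^2+ss''-\frac{(ss')^2}{4}=s^2d_+'d_-'+ss''. \tag{2}$$

Primes denote total derivatives in $k$. The condition $g\ge0$ is the familiar butterfly condition; see Gatheral and Jacquier (2014). Flat smiles have $g=1$.

**THEOREM 1.** *Let $s$ be an arbitrage-free smile with price curve $C$, and let $h>0$, $\gamma\ge0$.*

*(i) For each $k$, equation (1) has at most one positive root. It has exactly one if the input smile is positive everywhere. Denote the root by $T_hs(k)$, and put $T_hs(k)=0$ if there is none.*

*(ii) The smile $\hat s=T_hs$ is arbitrage-free. The set $\{\hat s>0\}$ is open, and there $\hat s$ is real analytic and*

$$g[\hat s]\ \ge\ \frac{h^2}{1+(1+\gamma)h^2}\Big\{\Big(1-\frac{k\hat s'}{\hat s}\Big)^2+\frac{(\hat s\hat s')^2}{4}\Big\}>0. \tag{3}$$

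*(iii) If $s_1\le s_2$ are arbitrage-free, then $T_hs_1\le T_hs_2$. Hence $T_h$, applied with the same $h$ and $\gamma$ at each maturity, maps arbitrage-free surfaces to arbitrage-free surfaces.*

*(iv) If $s$ is constant, then $T_hs=s$.*

The next result gives the bias. It also shows that the fitted smile can be scaled up without creating arbitrage, which we use in Section 3.

**THEOREM 2.** *Let $s$ be arbitrage-free.*

*(i) As $h\to0$, $T_hs(k)\to s(k)$ for every $k$. Locally uniformly on any open set where $s$ is positive and twice continuously differentiable,*

$$T_hs=s+h^2\Big\{\frac s2\,(g[s]-1)-\gamma ks'\Big\}+o(h^2).$$

*(ii) If $\gamma=0$, then $a\,T_hs$ is arbitrage-free for every $0<a\le\sqrt{1+h^2}$.*

For $\gamma=0$ the relative bias is thus $h^2(g-1)/2$ to leading order. Lognormal convolution of prices with the same bandwidth has relative bias $h^2g/2$.

No linear kernel smoother of prices can reproduce all flat smiles. Indeed, suppose a finite signed measure $\pi$ satisfies $\int c(y,s)\,\pi(dy)=c(k,s)$ for all $s>0$. Differentiating in $s$ gives

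$$\int e^{y/2}e^{-y^2/2s^2}\pi(dy)=e^{k/2}e^{-k^2/2s^2}.$$

By uniqueness of Laplace transforms, $\pi$ has an atom at $k$ or $-k$.

We now turn to smoothers that reproduce flat smiles but fix their weights in advance. At the target $k$ they use the weights

$$W(y)\,K_1\Big(\frac{m(y)-m(k)}{h\,b(k)}\Big)\,dy,\qquad m(k)=k\ \text{ or }\ m(k)=e^k. \tag{4}$$

We assume:

**(A1)** $K_1$ is a symmetric probability density with compact support.

**(A2)** $W$ and $b$ are positive and infinitely differentiable, and do not depend on the data or on $h$.

Assumption (A1) covers the quartic and Epanechnikov kernels. In (A2), $W$ may include a design density and a factor that downweights in-the-money options. We consider two families:

**(a)** the local constant or local linear fit to $s^p$, transformed back to volatility, where $p$ is real and $p=0$ stands for $\log s$;

**(b)** the root closest to $s(k)$ of the equation obtained by integrating $\{C(y)-c(y,s)\}v(y,s)^\gamma$ against (4), where $\gamma\ge0$.

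Family (a) contains the usual two-step estimators. Family (b) with $\gamma=1$ is the estimator of Fengler and Wang at one maturity, applied to error-free prices.

**THEOREM 3.** *Assume (A1) and (A2). For each smoother in (a) or (b), there are an arbitrage-free input, with $S$ taking two values, and a strike at which the fitted price curve has a strictly negative second derivative in $\kappa$ for all sufficiently small $h$. The same holds in (b) for $K_1=\phi$, $m(k)=k$ and $W(y)=e^{-(1+\gamma)y/2}$.*

The last case differs from (1) only in the bandwidth. The proportional rule is also the slowest that can work.

**THEOREM 4.** *Let $\gamma=0$. In (1), replace the bandwidth $hs$ by $h\,b(s)$, with $b$ positive and infinitely differentiable, and take the root closest to $s(k)$. Unless $b(s)/s$ is nondecreasing, the conclusion of Theorem 3 holds for this smoother.*

## 3 Applications

### 3.1 Discrete Quotes and the Maturity Direction

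Put $\theta=1/(1+\gamma h^2)$ and $h_0=h\sqrt\theta$. Suppose the quotes are interpolated by an arbitrage-free piecewise linear price curve, so that $S$ takes values $\kappa_j$ with probabilities $p_j$. By the first part of the appendix, equation (1) becomes

$$\sum_j p_j\kappa_j\,c(\theta k-\log\kappa_j,\;h_0s)=c\big(\theta k,\;s\sqrt{1+h_0^2}\big).$$

The difference of the two sides changes sign at most once, so bisection finds the estimate. Each strike and maturity is computed separately, and the results are nevertheless jointly arbitrage-free.

Theorem 2(ii) also lets us move smiles between maturities. Carrying implied volatility unchanged to a longer maturity can create arbitrage, as formula (7) below shows. After smoothing, it cannot.

**COROLLARY 1.** *Let $\gamma=0$.*

*(i) Let $s$ be an arbitrage-free smile at maturity $\tau_0$. Put $s_\tau=\sqrt{\tau/\tau_0}\;s$ for $\tau\le\tau_0$, and $s_\tau=\sqrt{\tau/\tau_0}\;T_hs$ with $h^2=\tau/\tau_0-1$ for $\tau>\tau_0$. This is an arbitrage-free surface through $s$. If $s$ is flat, its implied volatility is constant.*

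*(ii) Let $(s_\tau)_{\tau>0}$ be an arbitrage-free surface and $\pi$ a probability measure on $[1/(1+h^2),\infty)$. Then*

$$\hat C(k,\tau)=\int c\big(k,\;\nu^{-1/2}\,T_hs_{\nu\tau}(k)\big)\,\pi(d\nu)$$

*is an arbitrage-free price surface. This two-dimensional smoother reproduces every surface of constant implied volatility.*

### 3.2 Prices Observed with Error

Noisy quotes need not be arbitrage-free. Like Aït-Sahalia and Duarte (2003), we repair first and smooth afterwards. Both steps use prices, so no individual quote is inverted.

**(A3)** At maturities $\tau_1<\dots<\tau_N$ we observe $Y_{ij}=C_j(k_i)+e_{ij}$, where $k_i=-B+2Bi/n$, $i=1,\dots,n$, and $n\ge2$. The errors are independent, with $Ee^{\lambda e_{ij}}\le e^{\lambda^2\varsigma^2/2}$ for all real $\lambda$.

**(A4)** The true surface $(s_j)$ is arbitrage-free, and $0<\underline s\le s_j\le\bar s$ on $[-B,B]$.

We use a multiscale criterion of the kind in Davies and Kovac (2001):

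$$\Delta(C')=\max_j\,\max_I\ |I|^{-1/2}\Big|\sum_{i\in I}\{Y_{ij}-C'_j(k_i)\}\Big|,$$

where $I$ ranges over intervals of indices. Let $C^\circ$ be an arbitrage-free price surface that minimizes this convex criterion to within $1/n$. Let $\hat s_j$ be the result of applying $T_h$ to its $j$-th smile.

**THEOREM 5.** *The surface $(\hat s_j)$ is arbitrage-free on every sample. Assume (A3) and (A4), and let $0<B'<B$. There are constants $M,\eta>0$, depending only on $B,B',\underline s,\bar s,\varsigma,\gamma$, with the following property. For $0<\alpha\le1/2$ put*

$$\rho=\sqrt{\frac{\log(Nn/\alpha)}{nh}}+e^{-\eta/h^2}.$$

*If $h\le1/M$ and $\rho\le1/M$, then with probability at least $1-\alpha$,*

$$\max_j\,\sup_{|k|\le B'}|\hat s_j(k)-T_hs_j(k)|\le M\rho .$$

Fix $N$. For twice continuously differentiable smiles, Theorem 2 and the choice $h\asymp(\log n/n)^{1/5}$ give a uniform error of order $(\log n/n)^{2/5}$. For flat smiles there is no bias, and taking $h$ to be a small multiple of $(\log n)^{-1/2}$ gives the order $(\log n)^{3/4}n^{-1/2}$.

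## 4 Conclusion

A local fit of the BS formula to prices preserves absence of arbitrage exactly when it is set up as in (1), with a Gaussian kernel whose bandwidth is proportional to the fitted total volatility. The fit reproduces flat smiles and has a positive density wherever it is positive. The standard smoothers with weights fixed in advance lack this guarantee even on error-free data. This gives the one-step approach a justification that does not depend on measurement error.

The guarantee is proved for the Gaussian kernel only, and noisy data need the repair of Section 3.2. For $\gamma=1$ the estimator is defined by the normal equation; we do not claim that its root is the global minimizer of the least squares criterion at the resulting bandwidth. We have not studied its empirical performance.

## A Proofs

### Reductions

As a function of $y$, the weight in (1) is proportional to

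$$e^{-y/2}\exp\Big\{-\frac{(y-\theta k)^2}{2h_0^2s^2}\Big\},\qquad \theta=\frac1{1+\gamma h^2},\quad h_0=h\sqrt\theta .$$

Writing $T^0$ for the smoother with $\gamma=0$, we obtain

$$T_hs(k)=T^0_{h_0}s(\theta k). \tag{5}$$

Let $\mathbb E$ denote expectation under the share measure, so that $\mathbb Ef(X)=E\{Sf(\log S)\}$. Then $\mathbb Ee^{-X}=1$. Multiplying $S$ by an independent lognormal variable with mean one and log-variance $t^2$ gives the call price

$$\frac1t\int C(y)\,\phi\Big(\frac{y-k+t^2/2}{t}\Big)dy=\mathbb E\,c(k-X,t).$$

For $C=c(\cdot,s)$ this equals $c(k,\sqrt{s^2+t^2})$. Put $r=s\sqrt{1+h^2}$ and $\varepsilon=h/\sqrt{1+h^2}\in(0,1)$. For $\gamma=0$, equation (1) is therefore equivalent to

$$\Psi(k,r):=\mathbb E\,c(k-X,\varepsilon r)-c(k,r)=0. \tag{6}$$

The function $\Psi$ is real analytic for $r>0$.

If $s(k)$ is arbitrage-free, so is $s(-k)$: it is the smile of $1/S$ under the share measure. This replacement reflects the function $e^{-y/2}\{C(y)-c(y,s)\}$. Hence the smoother commutes with reflection, and so does $g$.

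Finally, let $\tilde s(k)=a\,s(\theta k)$ with $a,\theta>0$, and write $A=1-ks'/s$. Substitution in (2) gives the elementary identity

$$g[\tilde s](k)=\Big\{a^2\theta^2g[s]+(1-a^2\theta^2)A^2+a^2\theta^2(1-a^2)\frac{(ss')^2}4\Big\}(\theta k). \tag{7}$$

### Two inequalities for the BS formula

**LEMMA 1.** *Suppose $S$ is not constant, $t,r>0$, and $\mathbb E\,c(k-X,t)=c(k,r)$. Then $t\,\mathbb E\,v(k-X,t)<r\,v(k,r)$.*

*Proof.* On the open convex set $\{(\kappa,C):\kappa>0,\ (1-\kappa)^+<C<1\}$, define $\Sigma(\kappa,C)=s\,v(k,s)$, where $s$ solves $c(k,s)=C$. A non-vertical line in this set has a smile $s(k)$ with $g[s]=0$. By (2) and (7), along this line,

$$\kappa^2\frac{d^2}{d\kappa^2}\,c(k,as(k))=\frac{v(k,as)}{as}\,(1-a^2)\Big\{A^2+a^2\frac{(ss')^2}4\Big\}.$$

Differentiating in $a$ at $a=1$ gives

$$\kappa^2\frac{d^2\Sigma}{d\kappa^2}=-\frac{2v}s\Big\{A^2+\frac{(ss')^2}4\Big\}<0 .$$

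The inequality is strict because $s'=0$ implies $A=1$. Thus $\Sigma$ is strictly concave along non-vertical lines and, by continuity of its Hessian, concave along vertical ones.

The random point $(\kappa e^{-X},c(k-X,t))$ has mean $(\kappa,c(k,r))$, and its first coordinate is not constant. Jensen's inequality is therefore strict, which is the claim. ∎

Let

$$R(z)=\frac{\bar\Phi(z)}{\phi(z)}=\int_0^\infty e^{-zu-u^2/2}\,du,\qquad J(z)=-R'(z)=1-zR(z)>0.$$

Then $J'=zJ-R$. The Cauchy-Schwarz inequality gives

$$R^2-J=RR''-(R')^2>0,$$

which is the inequality of Birnbaum (1942).

Express the BS price in terms of $y=d_-$ and the total volatility $t$:

$$\bar c(y,t)=\bar\Phi(y)-\phi(y)R(y+t).$$

Define

$$F(y,t)=-\partial_y\bar c=t\,\phi(y)R(y+t),\qquad H(y,t)=t\,\partial_t\bar c=t\,\phi(y)J(y+t).$$

For each $t>0$, the map $y\mapsto\bar c(y,t)$ decreases from $1$ to $0$.

**LEMMA 2.** *Let $0<t<r$, and let $G=\lambda F+\mu H$ with $\mu\ge0$ and $\lambda\ge r\mu$. If a random variable $Y$ and a number $y_0$ satisfy $\mathbb E\,\bar c(Y,t)=\bar c(y_0,r)$, then $\mathbb E\,G(Y,t)\le G(y_0,r)$.*

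*Proof.* Evaluate $R$ and $J$ at $z=y+t$. We have

$$\partial_yF=t\phi(y)(tR-1),\qquad \partial_yH=t\phi(y)(tJ-R).$$

At fixed $t$, regard $G$ as a function of $\bar c$. Since $J/R=1/R-z$,

$$\frac{dG}{d\bar c}=-\frac{\partial_yG}F=\frac{\lambda-\mu t}{R(z)}+\mu tz+\mu-\lambda t .$$

This is nondecreasing in $y$, and hence nonincreasing in $\bar c$. So $G$ is concave in $\bar c$. Jensen's inequality gives $\mathbb E\,G(Y,t)\le G(y(t),t)$, where $y(u)$ is defined by $\bar c(y(u),u)=\bar c(y_0,r)$.

Now move along this level curve from $u=t$ to $u=r$, evaluating $R$ and $J$ at $y(u)+u$. We have $dy/du=J/(uR)$, and therefore

$$\frac{dF}{du}=\phi(y)\Big\{R-uJ+(uR-1)\frac JR\Big\}=\phi(y)\,\frac{R^2-J}R>0,$$

$$\frac{dH}{du}=\phi(y)\Big\{J+uJ'+(uJ-R)\frac JR\Big\}=-u\,\phi(y)\,\frac{R^2-J}R .$$

Thus $dG/du=(\lambda-\mu u)\,dF/du\ge0$ for $u\le r$. It follows that $G(y(t),t)\le G(y_0,r)$. ∎

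### The convexity property

**LEMMA 3.** *Let $r(k)>0$ be a smooth solution of (6) on an open interval. Then $g[r]\ge0$ there.*

*Proof.* The variable $S$ is not constant, since otherwise (6) has no root. Put

$$t=\varepsilon r,\qquad \beta=\frac{r'}r=\frac{t'}t,\qquad d_\pm=\frac kr\pm\frac r2,\qquad D_\pm=\frac{k-X}t\pm\frac t2 .$$

Then

$$d_\pm'=\frac1r-\beta d_\mp,\qquad D_\pm'=\frac1t-\beta D_\mp . \tag{8}$$

Let $P=\mathbb E\,\phi(D_-)$, and define the weighted mean $\langle f\rangle=\mathbb E\{\phi(D_-)f\}/P$. By Lemma 1,

$$V:=r\phi(d_-)-tP>0 .$$

We will differentiate the identity $\mathbb E\,c(k-X,t(k))=c(k,r(k))$. The first two derivatives of the integrand are bounded in $X$, locally uniformly in $k$, so differentiation under $\mathbb E$ is allowed.

The operator $\kappa^2\partial_\kappa^2=\partial_k^2-\partial_k$ is invariant under shifts of $k$. Applying it to both sides and using (2) gives

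$$\mathbb E\{\phi(D_-)(tD_+'D_-'+t'')\}=\phi(d_-)(rd_+'d_-'+r'').$$

Since $t''/t=r''/r$, this rearranges to

$$V\,\frac{g[r]}{r^2}=tP\,\big\{\langle D_+'D_-'\rangle-d_+'d_-'\big\}. \tag{9}$$

We must show that the right side is nonnegative. Fix $k$. By reflection we may assume that $\beta\le0$ at this point.

*Step 1: $d_+'>0$.* We have $\partial_kc=c-\bar\Phi(d_-)$. Differentiating the identity once therefore gives

$$\beta V=\bar\Phi(d_-)-\mathbb E\,\bar\Phi(D_-).$$

For all real $x$ and $y$,

$$\phi(x)-\phi(y)=\int_x^yz\phi(z)\,dz\le y\{\bar\Phi(x)-\bar\Phi(y)\}.$$

Combining these with (8),

$$rV\,d_+'=V-rd_-\,\beta V=r\,\mathbb E\big[\phi(d_-)+d_-\{\bar\Phi(D_-)-\bar\Phi(d_-)\}\big]-tP\ \ge\ (r-t)P>0 .$$

In particular, $d_-'=d_+'+r|\beta|>r|\beta|$.

*Step 2: $\langle D_-'\rangle\ge d_-'$.* Write the identity as $\mathbb E\,\bar c(D_-,t)=\bar c(d_-,r)$ and differentiate:

$$\mathbb E\{F(D_-,t)D_-'+|\beta|H(D_-,t)\}=F(d_-,r)\,d_-'+|\beta|H(d_-,r).$$

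Let $G=d_-'F+|\beta|H$, with the coefficients frozen at the point $k$. By Step 1, Lemma 2 applies to $G$. Hence

$$\mathbb E\{F(D_-,t)(D_-'-d_-')\}=G(d_-,r)-\mathbb E\,G(D_-,t)\ge0 .$$

Because $F(D_-,t)=t\phi(D_-)R(D_+)$, this says that $\langle R(D_+)(D_-'-d_-')\rangle\ge0$.

By (8), $D_-'=1/t+|\beta|D_+$ is nondecreasing in $D_+$, whereas $R(D_+)$ is decreasing. Their covariance under $\langle\cdot\rangle$ is nonpositive, so

$$\langle R(D_+)\rangle\,\langle D_-'-d_-'\rangle\ \ge\ \langle R(D_+)(D_-'-d_-')\rangle\ \ge\ 0 .$$

*Step 3.* We have $D_+'=D_-'-t|\beta|$ and $t<r$. Steps 1 and 2 give

$$\langle D_+'\rangle\ge d_-'-t|\beta|\ge d_+'>0 .$$

Since $D_+'$ and $D_-'$ differ by a constant, their covariance is nonnegative. Therefore

$$\langle D_+'D_-'\rangle\ge\langle D_+'\rangle\langle D_-'\rangle\ge d_+'d_-',$$

and (9) completes the proof. ∎

### PROOF OF THEOREM 1

We work with (6) and return to general $\gamma$ through (5). If $S=1$, there is no root and $T_hs=0=s$. Assume from now on that $S$ is not constant.

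*The root.* At any root of (6), Lemma 1 gives $\partial_r\Psi=-V/r<0$. So there is at most one root.

For $Z>0$ we have $\min(SZ,\kappa)\ge\min(S,1)\min(Z,\kappa)$. Taking $Z$ to be an independent lognormal variable yields

$$1-\mathbb E\,c(k-X,\varepsilon r)\ \ge\ E\min(S,1)\,\{1-c(k,\varepsilon r)\}.$$

Since $\log\{1-c(k,r)\}\sim-r^2/8$, it follows that $\Psi(k,r)<0$ for large $r$. If $s(k)>0$, then $\Psi(k,0+)>0$, and a root exists. This proves (i).

Let $r(k)$ be the root, or zero if there is none. In both cases,

$$\Psi(k,\cdot)>0\ \text{ on }(0,r(k)),\qquad \Psi(k,\cdot)<0\ \text{ on }(r(k),\infty). \tag{10}$$

The function $\Psi$ is nondecreasing in the input prices, so (10) proves the order statement in (iii). Part (iv) is immediate from (1). By the implicit function theorem, $\{r>0\}$ is open and $r$ is real analytic there.

*Convexity.* We claim that

$$k\mapsto a\,r(\theta k)\ \text{ is arbitrage-free for all }a,\theta\in(0,1]. \tag{11}$$

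If the input smile is positive everywhere, then so is $r$. Convexity of the price curve then follows from Lemma 3, (7) and (2).

For a general input, replace $C$ by $(1-\delta)C+\delta c(\cdot,1)$, whose smile is positive. As $\delta\to0$, the corresponding functions $\Psi$ converge pointwise. By (10), so do the roots. Convexity passes to the limit.

*Tails.* The function $U(k)=c(k,r(k))$ is convex in $\kappa$, nonnegative and less than one. It therefore decreases to a limit $\ell<1$ as $k\to\infty$. Suppose $\ell>0$.

We have $U=\bar\Phi(d_-)-\phi(d_-)R(d_+)$ and $d_+\ge\sqrt{2k}$, so $\bar\Phi(d_-)\to\ell$. Thus $d_-$ stays bounded, which forces $r(k)^2\sim2k$. For each value of $X$ it follows that

$$D_-\sim(\varepsilon^{-1}-\varepsilon)\sqrt{k/2}\to\infty .$$

By (6), $U\le\mathbb E\,\bar\Phi(D_-)\to0$, a contradiction. Hence $\ell=0$.

For $k>0$ we have $c(k,a\,r(\theta k))\le U(\theta k)$, which gives the right tail condition in (11). The left tail condition follows by reflection. This proves (11).

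*Completion.* Use (6) with $h_0$ in place of $h$. By (5), $\hat s(k)=a\,r(\theta k)$ with $a^2=1/(1+h_0^2)$. So $\hat s$ is arbitrage-free by (11). On $\{\hat s>0\}$, Lemma 3 and (7) give

$$g[\hat s]\ \ge\ (1-a^2\theta^2)\Big(1-\frac{k\hat s'}{\hat s}\Big)^2+h_0^2\,\frac{(\hat s\hat s')^2}4 .$$

Both coefficients are at least $h_0^2/(1+h_0^2)=h^2/\{1+(1+\gamma)h^2\}$. The two squares cannot vanish together. This proves (3), and with it (ii) and the rest of (iii). ∎

### PROOF OF THEOREM 2

Part (ii) is (11) with $\theta=1$.

For (i), use (6) with $h_0$. As $h\to0$, $\Psi(\theta k,r)\to C(k)-c(k,r)$ for each $r>0$, locally uniformly in $k$. By (10), $T_hs\to s$ pointwise, and locally uniformly where $s$ is positive.

Where $s$ is positive and twice continuously differentiable, Taylor's formula and boundedness of $C$ give

$$\mathbb E\,c(k-X,t)=C(k)+\frac{t^2}2\,(C''-C')(k)+o(t^2)$$

locally uniformly. By (2), the implied total variance of this price is $s^2+t^2g[s]+o(t^2)$. For $\gamma=0$, equation (6) therefore reads

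$$(1+h^2)\hat s^2=s^2+h^2\hat s^2g[s]+o(h^2).$$

This gives the expansion for $\gamma=0$. The general case follows from (5), since $\theta=1-\gamma h^2+O(h^4)$. ∎

### PROOF OF THEOREM 3

*The input.* Choose a point $k_0$, a value $s>0$ and a slope $s'$ with $0\le s'<R(d_+)$. These determine a line in the $(\kappa,C)$ plane. Its slope is $-\bar\Phi(d_+)+\phi(d_+)s'<0$, and its intercept is $\bar\Phi(d_-)-\phi(d_-)s'<1$.

The maximum of this line and $(1-\kappa)^+$ is the price curve of a positive two-valued $S$ with mean one. Near $k_0$ its smile is smooth, has the chosen value and slope at $k_0$, and satisfies $g[s]=0$.

*Expansion of the fit.* Substitute $m(y)=m(k)+hb(k)z$ in (4). Near $k_0$, the estimating equations become smooth in $k$, $h$ and the unknown. For the local linear fit, first multiply the slope parameter by $h$. The implicit function theorem and the symmetry of $K_1$ give

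$$\hat s=s+h^2\,b_1(k)\,\Theta+O(h^4), \tag{12}$$

also after two differentiations in $k$. Here $b_1=\tfrac12(b/m')^2\int z^2K_1(z)\,dz>0$, and

$$\Theta=s''+(p-1)\frac{s'^2}s+\omega s'\quad\text{in (a)},\qquad \Theta=\frac{g[s]-1}s-\frac{2\gamma ks'}{s^2}+\omega s'\quad\text{in (b)}.$$

In each case $\omega(k)$ is a smooth function that does not depend on the input.

Case (a) is the usual bias expansion. For (b), the residual $y\mapsto C(y)-c(y,s(k))$ vanishes at $y=k$. Its first derivative there is $vs'$, and by (2) its second derivative is $v\{(g-1)/s+s'\}$. Also $\partial_y\log v=1/2-y/s^2$. These facts give the stated formula, with $\omega=1+\gamma+2W'/W$ when $m(k)=k$. Taking $m(k)=e^k$ changes only $\omega$ and $b_1$.

For the Gaussian kernel, strikes outside a fixed neighborhood of $k_0$ contribute terms that are exponentially small in $h^{-2}$, together with their derivatives. So (12) remains valid.

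The input price is linear near $k_0$. It therefore suffices to choose the input so that $b_1v\Theta$ has a negative second derivative in $\kappa$ at $k_0$.

*A scaling limit.* Take $k_0=\delta x_0$ and $s(k_0)=\delta$, with $x_0$ and $s'(k_0)$ fixed. Write $s(\delta x)=\delta f(x)$. With $d=x/f$ and $A=1-df'$, the equation $g[s]=0$ becomes

$$f''=-\frac{A^2}f+\frac{\delta^2ff'^2}4,\qquad f(x_0)=1 .$$

As $\delta\to0$, $f$ converges near $x_0$, with all derivatives, to the solution of $f''=-A^2/f$. Put $u=\phi(d)/f$ for this limit. Then $\delta\,b_1v\Theta/b_1(0)$ converges, with two derivatives in $x$, to

$$\Xi_a=u\{(p-1)f'^2-A^2\}\quad\text{in (a)},\qquad \Xi_b=-u\{1+2\gamma(1-A)\}\quad\text{in (b)}.$$

Since $\kappa^2\partial_\kappa^2=\delta^{-2}\partial_x^2-\delta^{-1}\partial_x$, it is enough to make $\Xi''(x_0)$ negative. At $x_0$, where $f=1$, the limiting differential equation gives

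$$d'=A,\qquad f''=-A^2,\qquad A'=A(dA-f'),\qquad A''=2A\{(dA-f')^2+A^2\},$$

$$\frac{u'}u=-(dA+f'),\qquad \frac{u''}u=2f'(2dA+f').$$

In case (a), take $f'(x_0)=0$, so that $A=1$. Then

$$\Xi_a''/u=2(p-3-x_0^2),$$

which is negative for large $x_0$.

In case (b), take $x_0=2$ and $f'(x_0)=1/3$, so that $A=1/3$. This slope is admissible for small $\delta$, because $R(2)>2/5$. We obtain $u'/u=-1$, $u''/u=10/9$, $A'=1/9$ and $A''=4/27$. Hence

$$\Xi_b''/u=-\frac{10}9-\frac{44\gamma}{27}<0 .$$

In either case, fix a sufficiently small $\delta$ and then let $h\to0$ in (12). ∎

### PROOF OF THEOREM 4

Put $q(s)=\{b(s)/s\}^2$, and choose $s$ with $\dot q(s)<0$, where the dot denotes the derivative in $s$. Use an input that is linear near $k_0$, as in the preceding proof. The derivation of (12) applies with $\omega=0$ and with the bandwidth evaluated at $s(k)$. It gives

$$\hat s=s-\tfrac12h^2\,s\,q(s)+O(h^4).$$

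On the linear piece, $ss''=-A^2+(ss')^2/4$. Linearizing (2) therefore yields

$$g[\hat s]=\tfrac12h^2\big\{2A(1-A)\,s\dot q+(2q+s\dot q)A^2+O(s'^2)\big\}+O(h^4).$$

The constant in $O(s'^2)$ depends only on $s$ and $b$.

Fix $A\in(0,1)$ so small that the sum of the first two terms in braces is negative. Take $s'=(1-A)s/k_0$ with $k_0$ large. This slope is admissible, since $R(d_+)\sim s/k_0$, and the term $O(s'^2)$ is negligible. For this fixed input, $g[\hat s](k_0)<0$ for all small $h$. ∎

### PROOF OF COROLLARY 1

(i) For $\tau>\tau_0$, the smile $s_\tau$ is the root $r$ of (6), and is arbitrage-free by (11). For $\tau\le\tau_0$, put $a=\sqrt{\tau/\tau_0}$. Then $as$ is the pointwise limit of $aT_hs$ as $h\to0$, so its price curve is convex. Its tail conditions follow from $as\le s$.

The function $\Psi$ increases with $\varepsilon$ and is at least $C(k)-c(k,r)$. By (10), the root $r$ is nondecreasing in $h$ and at least $s$. This gives the calendar condition. The statement about flat smiles follows from Theorem 1(iv).

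(ii) For each $\nu\ge1/(1+h^2)$, the integrand is an arbitrage-free price surface, by Theorems 2(ii) and 1(iii). Mixtures of such surfaces are arbitrage-free. If $s_\tau=\sigma\sqrt\tau$, the integrand equals $c(k,\sigma\sqrt\tau)$ for every $\nu$. ∎

### PROOF OF THEOREM 5

The first statement follows from Theorem 1. For the bound, (5) allows us to take $\gamma=0$. Below, $M$ denotes constants that depend only on the listed quantities. Put $L=\log(Nn/\alpha)$, so that $L\ge1$.

*Error of the smoothed prices.* A union bound over at most $Nn^2$ sums shows that, with probability at least $1-\alpha$, the true prices satisfy $\Delta(C)\le M\sqrt L$. On this event, each difference $f=C_j^\circ-C_j$ satisfies

$$\Big|\sum_{i\in I}f(k_i)\Big|\le M\sqrt{L|I|}\qquad\text{for all }I.$$

Call prices lie in $[0,1]$ and have slope in $[-1,0]$ as functions of $k$. Thus $|f|\le1$ and $f$ is 1-Lipschitz. Comparing sums with integrals, the integral of $f$ over any subinterval of $[-B,B]$ of length $\ell$ is at most $M\sqrt L\,(\sqrt{\ell/n}+1/n)$ in absolute value.

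A centered normal density $\phi_t$ with standard deviation $t$ can be written as

$$\phi_t(y)=\int_0^\infty 1\{|y|<z\}\,\{-\phi_t'(z)\}\,dz .$$

For $|k|\le B'$ and small $t$, it follows that

$$\Big|\int f(y)\,\phi_t(y-k+t^2/2)\,dy\Big|\le M\sqrt L\Big\{\frac1{\sqrt{nt}}+\frac1{nt}\Big\}+2e^{-(B-B')^2/(8t^2)} .$$

Let $\Psi$ and $\Psi^\circ$ be the functions (6) for $C_j$ and $C_j^\circ$. The condition $\rho\le1/M$ ensures $nh\ge1$. For a suitable $\eta$ we therefore have

$$|\Psi^\circ-\Psi|\le M\rho\qquad\text{for }|k|\le B',\ r\in[\underline s/2,\,2\bar s].$$

*Error of the root.* On this range $v(k,r)\ge2v_0$ for some $v_0>0$. For small $h$,

$$\partial_r\Psi\le\varepsilon\phi(0)-v(k,r)\le-v_0 .$$

Moreover $|\Psi(k,r)-\{C_j(k)-c(k,r)\}|\le Mh$. By (A4), the root of $\Psi$ therefore lies in $[3\underline s/4,\,3\bar s/2]$ when $h$ is small.

For small $\rho$, the function $\Psi^\circ$ then changes sign within distance $2M\rho/v_0$ of this root. By Theorem 1(i), that sign change locates the only root of $\Psi^\circ$. Dividing both roots by $\sqrt{1+h^2}$ gives the result. ∎
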